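# Absolute Continuity and Shrinking Cells in Recursive Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that the cells of a greedily grown tree-structured vector quantizer shrink to points, in probability, when the source is absolutely continuous with finite second moment. His theorem covers every admissible splitting rule, meaning every rule that does at least as well as the best axis-parallel split. This paper determines how far absolute continuity can be weakened in terms of Hausdorff dimension.

The critical codimension in $\mathbb{R}^d$ is of order $1/d$. For all large $d$ we construct a compactly supported source of dimension at least $d-C/d$, and an admissible rule, for which every cell contains a line. Conversely, cells shrink under every admissible rule if the source has finite second moment and dimension greater than $d-c/d$. For $j$ up to a fixed small multiple of $d$, the critical codimension for cells that remain large in $j$ directions is of order $j/d$.

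The threshold depends on the rule. For optimal two-means splits the critical dimension is exactly $d-1$ when $d\ge2$. For optimal axis-parallel splits it is strictly greater than $d-1$ when $d\ge3$.

## 1 Introduction

A greedy growing procedure builds a quantizer by repeatedly cutting one cell with a hyperplane, choosing the cell whose proposed cut removes the most distortion. Nothing in the procedure refers to the shape of a cell. Nobel [13, Theorems 3(b) and 4(b)] proved that the cells nevertheless shrink in probability, for every admissible splitting rule, if the source is absolutely continuous with finite second moment. The diameter in his theorem is that of the whole cell, including points outside the support.

Some hypothesis on the source is needed, since a source lying in a hyperplane need never be cut in the normal direction. One might expect that it is enough to exclude sets of dimension $d-1$. We show that this is correct for optimal two-means splits and false for admissible rules in general. The codimension that can be tolerated is positive, but it tends to zero at the rate $1/d$.

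### 1.1 Overview

The main example has three ingredients.

a. A cube in $\mathbb{R}^{m+1}$ is partitioned by tilted hyperplanes. Each cut is within a constant factor of optimal for the first $m$ coordinates. Yet on a logarithmic scale the last coordinate $y$ is resolved at least $m/30$ times faster than the widest of the others.

b. Further coordinates $w$ are set equal to a very rough function of $y$, whose graph has nearly full dimension. Fast resolution of $y$ locates $w$ without any cut in the $w$ directions.

c. Independent uniform coordinates are added and the space is rotated. By the central limit theorem, every axis-parallel split is then worse than the prescribed one, so the prescribed splits are admissible.

The converse rests on a supermartingale. It shows that, along almost every path of an admissible tree, the mass of a cell $U$ lies at mean distance $O(P(U)^{c/d})$ from its centroid.

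### 1.2 Relation to Previous Work

The closest results are those of Nobel [12, 13]. In [12] it is shown that vanishing distortion forces convex cells to shrink when the source is absolutely continuous, and [13] applies this to greedy trees. Shrinking conditions of a related kind appear in consistency theorems for data-driven histograms [10]. We know of no earlier determination of a dimension threshold for the shrinking of greedy cells.

Later work on low-dimensional sources has mostly measured the data within a cell. Dasgupta and Freund [1] bound the quantization error of random projection trees. Verma, Kpotufe and Dasgupta [18] bound data diameters for several trees, including a modified two-means tree, and point out that physical diameters are hard to control. Zhang and Luo [19] obtain geometric rates for martingales generated by greedy partitions of the line. Such bounds do not by themselves control cell diameters. Indeed, distortion tends to zero in all the examples below, by [13, Theorem 2].

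Several tools are borrowed. Passing to a limiting tree is in the spirit of Nobel and Olshen [14], and Lemma 3 is a coordinatewise form of [13, Lemma 1]. The potential in Section 6 is a two-sided version of cumulative residual entropy [15]. The exchange in Lemma 7 is the move used in Hartigan's method, which is known to create gaps between clusters [17]. The rough function is a self-affine function of a classical type [7].

### 1.3 Summary

Definitions are given in Section 2, the results are stated in Section 3, and preliminary facts are collected in Section 4. Section 5 contains the main example and Section 6 its converse. Sections 7 and 8 treat the two-means and axis-parallel rules. Two technical proofs appear in the appendices.

## 2 Basic Definitions

Every distribution in this paper is assumed to have finite second moment. The closed Euclidean ball of radius $r$ about $x$ is $B(x,r)$.

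### 2.1 Splits and Splitting Rules

A polytope is a finite intersection of open or closed halfspaces. If $P(U)>0$, let $\mathrm{c}(U)$ be the centroid of $U$ and let $D^*(U)=\int_U\|x-\mathrm{c}(U)\|^2dP$. Put $D^*(U)=0$ otherwise. Splitting $U$ by a halfspace $H$ reduces distortion by
$$\Delta D(U:H)=D^*(U)-D^*(U\cap H)-D^*(U\cap H^c).$$
The *gain* of the split is $G(U:H)=\Delta D(U:H)/P(U)$. If $X\sim P(\cdot\,|U)$ and $p=P(H|U)\in(0,1)$, then
$$G(U:H)=p(1-p)\,\|\mathrm{c}(U\cap H)-\mathrm{c}(U\cap H^c)\|^2=\frac{\|\mathrm{Cov}(X,1_H(X))\|^2}{p(1-p)}.\tag{1}$$

A split is *admissible* if no axis-parallel halfspace gives a greater reduction. It is a *two-means split* if no halfspace gives a greater reduction and its boundary is the perpendicular bisector of the two new centroids. A two-means split exists unless $P(\cdot\,|U)$ is a point mass, and no division of $U$ into two Borel sets does better [4, Section 4].

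A *splitting rule* $\psi$ assigns a closed halfspace to each pair $(U,P)$. It is admissible if all its splits are admissible. A *two-means rule* returns a two-means split whenever one exists.

### 2.2 The Growing Procedure

The procedure of [13] starts from the single cell $\mathbb{R}^d$. At each step it splits a leaf $U$ for which $\Delta D(U:\psi(U,P))$ is largest. It stops after $k$ steps, or earlier if all these reductions vanish. The set of possible outputs is $\mathrm{Alg}(P,k)$, and $T[x]$ denotes the leaf cell of $T$ containing $x$.

Write $P_n\to P$ if $P_n$ converges weakly to $P$ and the second moments converge. This is implied by the convergence assumed in [13]. It holds almost surely for the empirical distributions $\hat P_n$ of a stationary ergodic process with marginal $P$. Quantities computed under $P_n$ carry the subscript $n$.

### 2.3 Dimension and the Size of Cells

The dimension of a distribution is its lower Hausdorff dimension,
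$$\dim P=\inf\{\dim_H E: E\text{ Borel},\ P(E)>0\}.$$
If $\dim P>d-1$, then $P$ vanishes on hyperplanes.

For a convex set $U$ and $x\in U$, let $r_j(U,x)$ be the largest radius of a $j$-dimensional ball contained in $\overline U\cap B(x,1)$. Along any sequence of convex sets containing $x$, the radius $r_1$ tends to zero if and only if the diameter does.

## 3 Overview of Principal Results

### 3.1 Admissible Rules

**Theorem 1** *There is an absolute constant $C_0$ with the following property. If $1\le j\le d/C_0$, there exist a compactly supported distribution $P$ on $\mathbb{R}^d$ with*
$$\dim P\ge d-C_0\,j/d,$$
*a $j$-dimensional subspace $E$, and an admissible rule, such that:*

a. *For every $k$, every cell of every $T\in\mathrm{Alg}(P,k)$ is a union of translates of $E$.*

b. *For each stationary ergodic process with marginal $P$ there is a nonrandom sequence $k_n\to\infty$ such that, with probability one, the same is true of every $T_n\in\mathrm{Alg}(\hat P_n,k_n)$ for all large $n$.*

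The codimension in Theorem 1 is the least possible, apart from the constant.

**Theorem 2** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let the rule be admissible, let $P_n\to P$, and let $T_n\in\mathrm{Alg}(P_n,k_n)$ with $k_n\to\infty$. If $1\le j\le d$ and $\dim P>d-c_0\,j/d$, then*
$$P\{x:r_j(T_n[x],x)>\epsilon\}\to0\quad\text{for every }\epsilon>0.$$
*In particular, if $\dim P>d-c_0/d$, then*
$$P\{x:\mathrm{diam}(T_n[x])>\epsilon\}\to0\quad\text{for every }\epsilon>0.\tag{2}$$

### 3.2 Two Standard Rules

**Theorem 3** *Let a two-means rule be used, let $P_n\to P$, and let $T_n\in\mathrm{Alg}(P_n,k_n)$ with $k_n\to\infty$. If $\dim P>d-1$, then (2) holds. For every $d\ge2$ it can fail when $\dim P=d-1$.*

Let $s_d$ be the supremum of $\dim P$ over all cases in which (2) fails under an admissible rule. Theorems 1–3 give
$$d-C_0/d\ \le\ s_d\ \le\ d-c_0/d\qquad(d\ge2).$$

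The rule in Theorem 1 is designed for the purpose, and our constant $C_0$ is very large. The next result shows that the threshold $d-1$ already fails in three dimensions, under a rule in common use.

**Theorem 4** *There is an $\eta>0$ such that, for every $d\ge3$, some compactly supported $P$ on $\mathbb{R}^d$ with $\dim P\ge d-1+\eta$ has the following property. If the rule selects a best axis-parallel split, then every cell of every tree in $\mathrm{Alg}(P,k)$, $k\ge0$, contains a plane.*

For $d\ge3$ the critical dimension of the axis-parallel rule thus lies between $d-1+\eta$ and $d-c_0/d$. We do not determine it more precisely.

## 4 Preliminary Results

We use the following standard facts.

**Theorem A** ([2, Chapter 4], [3, Chapter 10])

a. *If $(P\times P)\{\|x-x'\|\le r\}=O(r^s)$ as $r\to0$, then $\dim P\ge s$.*

b. *If $\dim P>s>0$, then the sets $\Lambda_K=\{x:P(B(x,r))\le Kr^s\text{ for all }r>0\}$ satisfy $P(\Lambda_K)\to1$ as $K\to\infty$.*

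Note that for every $z$ and $r$,
$$P(\Lambda_K\cap B(z,r))\le K(2r)^s.\tag{3}$$

**Theorem B** *Let $S$ be a real random variable with a log-concave density.*

a. *The density is at most $\mathrm{Var}(S)^{-1/2}$* [9, Lemma 5.5].

b. *If $S$ is symmetric and $A$ is an event of probability $p\in(0,1)$, then $\mathrm{Cov}(S,1_A)^2\le p(1-p)(E|S|)^2$. Equality requires that $A$ or $A^c$ equal $\{S>0\}$ almost surely.*

Part (b) holds because the optimal two-level quantizer of $S$ is unique [6], and hence symmetric.

Describe an open or closed halfspace with boundary $\{\omega\cdot x=a\}$ by its inner unit normal $\omega$ and its threshold $a$. Allowing $a=\pm\infty$ makes the parameter space compact. Convergence of halfspaces will mean convergence of parameters.

**Lemma 1** *Let $P_n\to P$, where $P$ vanishes on hyperplanes. Let $U_n$ be the intersection of a fixed number of convergent halfspaces, let $U$ be the intersection of their limits, and let $H_n\to H$. Then $\Delta D_n(U_n:H_n)\to\Delta D(U:H)$, and $\mathrm{c}_n(U_n)\to\mathrm{c}(U)$ if $P(U)>0$. Consequently $\Delta D(U:\cdot)$ is continuous, and $\Delta D_n(U_n:\cdot)$ converges to it uniformly.*

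**Proof:** Take $Y_n\sim P_n$ and $Y\sim P$ with $Y_n\to Y$ almost surely. Since $Y$ avoids the limiting hyperplanes, $1_{U_n}(Y_n)\to1_U(Y)$ almost surely. The variables $\|Y_n\|^2$ are uniformly integrable, so the moments of order at most two on $U_n$ converge. The same holds on its two children. The last assertion follows by compactness. □

An *admissible tree* for $P$ is a complete infinite binary tree of cells, rooted at $\mathbb{R}^d$, in which all cells have positive probability and all splits are admissible. It is a *two-means tree* if all splits are two-means splits. Let $U_t(x)$ be the cell of depth $t$ containing $x$. The next lemma, proved in Appendix A, reduces Theorems 2 and 3 to statements about such trees.

**Lemma 2** *Let $P$ vanish on hyperplanes. Suppose that $r_j(U_t(x),x)\to0$ for $P$-almost every $x$, in every admissible tree for $P$. Then $r_j(T_n[x],x)\to0$ in $P$-probability whenever $P_n\to P$, $k_n\to\infty$, and $T_n\in\mathrm{Alg}(P_n,k_n)$ for an admissible rule. The same holds with "two-means" in place of "admissible" throughout.*

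**Lemma 3** *Suppose $U$ has an admissible split of gain $g>0$. Let $X\sim P(\cdot\,|U)$ and $c=\mathrm{c}(U)$. For every $i$ and $t>0$, each of the events $\{X_i-c_i\ge t\}$ and $\{X_i-c_i\le-t\}$ has probability at most $g/t^2$. In particular,*
$$P\big(B(c,2d\sqrt g)\,\big|\,U\big)\ge1/2.\tag{4}$$

**Proof:** If one of these events has probability $\pi>0$, the covariance of its indicator with $X_i$ is at least $t\pi$ in absolute value. Admissibility and (1) give $g\ge t^2\pi$. For (4), apply the union bound with $t=2\sqrt{dg}$. □

## 5 Cells That Do Not Shrink

### 5.1 A Partition of the Cube

Consider the cube $(0,1)^{m+1}$ with coordinates $x=(x_1,\dots,x_m)$ and $y$. Boundaries of cells are null sets and are ignored. For a cell $A$, let $\rho(A)$ be the length of its projection on the $y$ axis. Let $W(A)$ be the greatest length of its projections on the $x_i$ axes.

**Proposition 1** *There is an absolute constant $c_1\in(0,1/8]$ such that, for every $m$, the cube has a complete infinite tree of hyperplane splits with the following properties. For each cell $A$, with splitting halfspace $H$ and with $(x,y)$ uniform on $A$:*

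a. $\rho(A)\le W(A)^{m/30}$.

b. $\mathrm{Var}(v\cdot x)\le6\,W(A)^2$ *for every unit vector $v$.*

c. $\|\mathrm{Cov}(x,1_H)\|\ge c_1W(A)$.

**Proof:** Every cell will have the form
$$A=\{a<y<b,\ \ l_i(y)<x_i<u_i(y)\text{ for }1\le i\le m\}.$$
Here $l_i$ is convex, $u_i$ is concave, both are nondecreasing and piecewise affine on $[a,b]$, and $l_i<u_i$ on $(a,b)$. Thus $\rho=b-a$ and $W=\max_i(u_i(b)-l_i(a))$. The density $f$ of $y$ is proportional to $\prod_i(u_i-l_i)$. We maintain two conditions:
$$-\frac1{b-y}-\frac8\rho\ \le\ \frac{f'(y)}{f(y)}\ \le\ \frac1{y-a}+\frac8\rho\quad\text{for almost every }y\in(a,b),\tag{5}$$
$$\sum_i(\mathrm{Lip}\,l_i+\mathrm{Lip}\,u_i)\le9W/\rho.\tag{6}$$
Both hold for the cube. They are unaffected by translations, by scaling $y$, by scaling all the $x_i$ together, and by reflection through a point.

Let $A$ satisfy these conditions. Normalize so that $(a,b)=(0,1)$ and $W=1$. After relabeling and translating, assume that $l=l_1$ and $u=u_1$ satisfy $l(0)=0$ and $u(1)=1$. Integrating (5) from a point where $f\ge1$ gives
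$$f(y)\ge e^{-8}\min(y,1-y).\tag{7}$$

Given $y$, the $x_i$ are independent and uniform, with means $\mu_i=(l_i+u_i)/2$. By (6), the function $v\cdot\mu$ is $9/2$-Lipschitz. Hence $\mathrm{Var}(v\cdot x)\le1/12+81/16<6$, which is (b).

Put $\varepsilon=e^{-8}/432$. There are two cases. In each we verify (5) and (6) for the upper child, whose parameters are denoted by $\tilde\rho$ and $\tilde W$. The lower child is handled by reflecting through $(\frac12,\dots,\frac12)$, which preserves both the case and the splitting hyperplane.

*Case 1: $l(1)>\varepsilon$ or $u(0)<1-\varepsilon$.* Take $H=\{y\ge1/2\}$.

The function $\mu_1$ is nondecreasing and $9/2$-Lipschitz, and $\mu_1(1)-\mu_1(0)>\varepsilon/2$. With $\theta=\varepsilon/36$ it follows that $\mu_1(1-\theta)-\mu_1(\theta)\ge\varepsilon/4$. If $y'$ is an independent copy of $y$, then (7) gives
$$\mathrm{Cov}(x_1,1_H)=E\big[(\mu_1(y)-\mu_1(y'))\,1\{y'<\tfrac12\le y\}\big]\ge\frac\varepsilon4\Big(\frac{e^{-8}\theta^2}2\Big)^2.$$
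This proves (c).

For the upper child, $\tilde\rho=1/2$. Convexity gives $\tilde W\ge u(1)-l(1/2)\ge1/2$, so (6) persists. Condition (5) persists because $1/y+8\le8/\tilde\rho$ for $y\ge1/2$.

*Case 2: $0\le l\le\varepsilon$ and $1-\varepsilon\le u\le1$ on $[0,1]$.* Take the tilted halfspace $H=\{x_1\le3y-1\}$.

Write $x_1=l(y)+\xi\,(u(y)-l(y))$, where $\xi$ is uniform on $[0,1]$ and independent of $y$. Then $|x_1-\xi|\le\varepsilon$. By (7), the function $t\mapsto\Pr\{3y-1\ge t\}$ has derivative at most $-e^{-8}/9$ on $[0,1]$. Therefore
$$\mathrm{Cov}(\xi,1\{\xi\le3y-1\})\le-e^{-8}/108=-4\varepsilon.$$
Replacing this indicator by $1_H$ alters it on an event of probability at most $2\varepsilon$, which changes the covariance by at most $\varepsilon$. Replacing the first argument by $x_1$ changes it by at most another $\varepsilon$. Thus $|\mathrm{Cov}(x_1,1_H)|\ge2\varepsilon$, proving (c).

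The concave function $k(y)=3y-1-l(y)$ is positive exactly on an interval $(\tilde a,1]$, where $\tilde a\ge1/3$ and $k(\tilde a)=0$. The upper child is obtained by restricting $y$ to this interval and replacing $u$ by $\min(u,3y-1)$. It has the required form, with $\tilde\rho\le2/3$ and $\tilde W\ge1-\varepsilon$. Its Lipschitz sum is at most $12\le9\tilde W/\tilde\rho$, so (6) persists.

The new density is proportional to $f\cdot\min(1,k/(u-l))$, and the second factor differs from one only within $(\tilde a,2/3)$. On that interval, convexity and concavity give $0\le l',u'\le3\varepsilon$, and hence
$$0\le\frac{k'}k\le\frac1{y-\tilde a},\qquad\frac{|(u-l)'|}{u-l}\le1.$$
Since $1/y\le3$, the new logarithmic derivative lies between $-1/(1-y)-9$ and $1/(y-\tilde a)+12$. As $8/\tilde\rho\ge12$, condition (5) persists.

It remains to prove (a). In both cases the upper child contains $A\cap\{y>2/3\}$. By (7) and symmetry, each child retains a fraction at least $e^{-8}/18>e^{-11}$ of the volume. In the original coordinates, a cell of depth $t$ therefore satisfies $e^{-11t}\le\mathrm{vol}(A)\le W^m$. It follows that
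$$\rho\le(2/3)^t\le e^{-11t/30}\le W^{m/30}.\qquad\square$$

### 5.2 Weakening the Axis-parallel Splits

Bisecting a uniform variable of range one has gain $1/16$. The next lemma shows that a cut spread over many such variables has a smaller gain.

**Lemma 4** *There is a $\gamma_0>0$ such that the following holds for $0<\gamma\le\gamma_0$. Let $z$ have independent coordinates, each uniform on an interval of length between $1/2$ and $1$. Let $\zeta$ be independent of $z$, with $\mathrm{Var}(v\cdot\zeta)\le\lambda$ for all unit vectors $v$. Suppose that $\|a\|^2\ge1/2$, that $\max_k|a_k|\le\gamma$, and that $R=R(\zeta)$ takes values in an interval of length $\gamma$. If $H=\{a\cdot z+R\ge t\}$ has probability $p\in(0,1)$, then*
$$\frac{\|\mathrm{Cov}(z,1_H)\|^2+\|\mathrm{Cov}(\zeta,1_H)\|^2}{p(1-p)}\le\frac1{18}+28\gamma\lambda.$$

**Proof:** Assume $\gamma\le1/2$. The sum $a\cdot z$ is log-concave with variance at least $1/192$, and this remains true when any one term is omitted. By Theorem B(a), all these sums have density at most $14$.

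It follows that each of $\Pr(H|\zeta)$ and $\Pr(H|z_k)$ ranges over an interval of length at most $14\gamma$. A $[0,1]$-valued variable with mean $p$ and such a range has variance at most $14\gamma\min(p,1-p)\le28\gamma p(1-p)$. The Cauchy–Schwarz inequality now bounds the contribution of $\zeta$ by $28\gamma\lambda$.

Put $\phi=(1_H-p)/\sqrt{p(1-p)}$ and $\beta=E[z\phi]$. The same argument gives $\beta_k^2\le28\gamma/12\le3\gamma$ for each $k$. We must show that $\|\beta\|^2\le1/18$ when $\gamma$ is small.

Suppose this fails along a sequence of instances with $\gamma\to0$. The coordinates of $v=\beta/\|\beta\|$ are then at most $\sqrt{54\gamma}$ in absolute value. By Lindeberg's theorem, along a subsequence $S=v\cdot(z-Ez)$ converges in distribution and in second moment to $N(0,\sigma^2)$, where $1/48\le\sigma^2\le1/12$. On extensions of the probability spaces we may thus choose $Z\sim N(0,\sigma^2)$ with $E(S-Z)^2\to0$. By Theorem B(b),
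$$\|\beta\|=E[S\phi]\le E[Z\phi]+o(1)\le\sigma\sqrt{2/\pi}+o(1).$$
This is a contradiction, since $2\sigma^2/\pi\le1/(6\pi)<1/18$. □

### 5.3 The Example

The last ingredient is constructed in Appendix B.

**Lemma 5** *For all integers $j,N\ge1$ there is an $F:[0,1]\to\mathbb{R}^j$ with $\|F(y)-F(y')\|\le|y-y'|^{1/(jN)}$ and the following property. If $y$ is uniform, then $(y,F(y))$ lies in any given ball of radius $r$ with probability at most $Cr^{1+j-1/N}$, where $C=C(j,N)$.*

**Proof of Theorem 1:** Choose absolute constants in the following order.

- Let $K=1/(8c_1)\ge1$.
- Choose $\gamma\le\gamma_0$ with $1/18+28\gamma\cdot32K^2\le1/17$.
- Choose an integer $M\ge12$ with $6K\sqrt{2/M}\le\gamma$, and let $C_0=60M$.

Given $j\le d/C_0$, put $m=\lfloor d/M\rfloor$ and $N=\lfloor m/(30j)\rfloor$. Then $N\ge2$ and $1/N\le C_0j/d$.

*Coordinates.* Divide the standard coordinates into $m$ groups, each of size at least $M$. In a group of size $q$, change coordinates by the orthogonal matrix with entries
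$$q^{-1/2}\big(\cos(2\pi kl/q)+\sin(2\pi kl/q)\big),\qquad0\le k,l<q.$$
These entries are at most $\sqrt{2/M}$ in absolute value. Give one new coordinate of group $i$ the name $x_i$. For $i\le j$, name another one $w_i$. Name a third coordinate of the first group $y$, and collect all the remaining coordinates in a vector $z$.

Each standard coordinate now has the form $a\cdot z+R$. Here $\max_k|a_k|\le\gamma$ and $\|a\|^2\ge1-6/M\ge1/2$. The term $R$ is a combination of at most three coordinates of $\zeta=(x,y,w)$, with coefficients at most $\sqrt{2/M}$ in absolute value.

*The source.* Let $(x,y,z)$ be uniform on the unit cube and let $w=F(y)$, with $F$ as in Lemma 5. The resulting distribution $P$ gives mass $O(r^{d-1/N})$ to every ball of radius $r$. By Theorem A(a), $\dim P\ge d-1/N$. In particular, $P$ vanishes on hyperplanes.

*The tree.* Within the cube, each cell will be given by $(x,y)\in A$ and $z\in Q$, where $A$ is a cell from Proposition 1 and $Q$ is a box. Let $L$ be the length of the longest side of $Q$.

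- If $W(A)>KL$, split $A$ as in Proposition 1.
- Otherwise, bisect a longest side of $Q$.

Every side of $Q$ has length $L$ or $L/2$. The width $W$ never increases, and $L$ is halved only at a step where $W\le KL$. Hence $W\le2KL$ in every cell.

No split involves $w$. Every cell is therefore a union of translates of the span $E$ of the $w$ directions.

*Admissibility.* Bisecting $Q$ has gain $L^2/16$. By (1) and Proposition 1(c), splitting $A$ when $W>KL$ has gain at least $4c_1^2W^2\ge L^2/16$.

Now consider the axis-parallel splits of the same cell. Under the conditional distribution, $z$ is independent of $\zeta$. By Proposition 1(a), both $y$ and $w$ range over sets of diameter at most
$$\rho^{1/(jN)}\le W^{m/(30jN)}\le W.$$
Consequently $R$ ranges over an interval of length at most $3W\sqrt{2/M}\le\gamma L$. Proposition 1(b) and the Cauchy–Schwarz inequality give $\mathrm{Var}(v\cdot\zeta)\le8W^2\le32K^2L^2$ for every unit vector $v$.

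After scaling by $1/L$, Lemma 4 shows that every axis-parallel split has gain at most $L^2/17$. The prescribed split is thus admissible, with a strict margin.

*The rule.* Let $\psi(U,P')$ be the prescribed split if $U$ is a cell of this tree and that split is admissible under $P'$. In all other cases use a two-means rule. Then $\psi$ is admissible, and (a) holds.

For (b), Lemma 1 and the strict margin give, for each $t$, an almost surely finite time $\tau_t$ from which all prescribed splits of depth less than $t$ are admissible under $\hat P_n$. Choose increasing integers $n_t$ with $\Pr\{\tau_t>n_t\}\le2^{-t}$. Let $k_n=\max\{t:n_t\le n\}$, with $k_n=0$ for $n<n_1$. By the Borel–Cantelli lemma, almost surely $n\ge\tau_{k_n}$ for all large $n$. A tree grown in $k_n$ steps then uses only prescribed splits. □

## 6 Shrinking Cells for Admissible Rules

Let $h(u)=-u\log u-(1-u)\log(1-u)$. For a cell $U$, let $F_i$ be the conditional distribution function of the $i$th coordinate, and define
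$$V(U)=\sum_{i=1}^d\int_{-\infty}^\infty h(F_i(t))\,dt.$$

**Lemma 6** *Let an admissible split of gain $g>0$ divide $U$ into $U'$ and $U''$, with $p=P(U'|U)\le1/2$. Let $X\sim P(\cdot\,|U)$. Then, for an absolute constant $C_1$:*

a. $E\|X-\mathrm{c}(U)\|\le V(U)\le C_1d\sqrt g$.

b. $V(U)-pV(U')-(1-p)V(U'')\ge\sqrt{pg}/23$.

**Proof:** Write $c=\mathrm{c}(U)$, and let $\tilde X$ be an independent copy of $X$. Then
$$E|X_i-c_i|\le E|X_i-\tilde X_i|=2\int F_i(1-F_i)\le\int h(F_i).$$
By Lemma 3, the last integral is at most $2\sqrt g\int_0^\infty h(\min(\frac12,t^{-2}))\,dt$. This integral is finite, which proves (a).

For (b), let $F_i^*$ and $c^*$ be the distribution functions and centroid on $U'$. The left side equals the sum over $i$ of integrals of Jensen gaps of $h$. Each gap is a weighted sum of two binary relative entropies, and so is at least $p\,\mathrm{kl}(F_i^*(t)\|F_i(t))$. The Hellinger bound gives
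$$\mathrm{kl}(u\|v)\ge(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\ge\frac{(u-v)^2}{2\min(u+v,\,2-u-v)}.$$

Let $q_i=F_i+F_i^*$ on $(-\infty,c_i)$ and $q_i=2-F_i-F_i^*$ on $[c_i,\infty)$. By Lemma 3, the integral of $|X_i-c_i|$ over an event of probability $\pi$ is at most
$$\int_0^\infty\min(\pi,2g/t^2)\,dt=2\sqrt{2g\pi}.$$
Hence
$$\int q_i=E|X_i-c_i|+E\big[\,|X_i-c_i|\ \big|\ X\in U'\big]\le4\sqrt{2g/p}.$$
Since $\int(F_i-F_i^*)=c_i^*-c_i$, the Cauchy–Schwarz inequality yields
$$\int\mathrm{kl}(F_i^*\|F_i)\ge\int\frac{(F_i-F_i^*)^2}{2q_i}\ge\frac{(c_i^*-c_i)^2}{8\sqrt{2g/p}}.$$
By (1), $\|c^*-c\|^2=g(1-p)/p\ge g/(2p)$. Summing over $i$ and multiplying by $p$ gives the lower bound $\sqrt{pg}/(16\sqrt2)$. □

**Proposition 2** *There is an absolute constant $c_2\in(0,1/4]$ such that the following holds with $\alpha=c_2/d$. In any admissible tree for a nonatomic $P$, for $P$-almost every $x$,*
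$$P(U_t(x))\to0\qquad\text{and}\qquad\sup_t\frac{V(U_t(x))}{P(U_t(x))^\alpha}<\infty.$$

**Proof:** Let $X\sim P$ and $U_t=U_t(X)$, and let $g_t$ be the gain at $U_t$. The sum $\sum_tEg_t$ is the total reduction of distortion, which is finite. So $g_t\to0$ almost surely. Since $P$ is nonatomic, $\sup_zP(B(z,r))\to0$ as $r\to0$. Thus (4) gives $P(U_t)\to0$.

Let $c_2=\min(1/4,1/(69C_1))$. Condition on $U_t$, and let $p\le1/2$ be the conditional probability of its smaller child. By Lemma 6,
$$E\Big[\frac{V(U_{t+1})}{V(U_t)}\Big|U_t\Big]\le1-\frac{\sqrt p}{23C_1d}\le1-3\alpha\sqrt p.$$
For $0<u\le1$ we have $u^{1-\alpha}-u\le\alpha u^{3/4}\log(1/u)$. This is at most $(4/e)\alpha\sqrt p$ when $u=p$, and at most $\sqrt2\,\alpha\sqrt p$ when $u=1-p$. Therefore
$$E\Big[\Big(\frac{P(U_{t+1})}{P(U_t)}\Big)^{-\alpha}\Big|U_t\Big]=p^{1-\alpha}+(1-p)^{1-\alpha}\le1+3\alpha\sqrt p.$$
By the Cauchy–Schwarz inequality, $(V(U_t)P(U_t)^{-\alpha})^{1/2}$ is a nonnegative supermartingale. Its paths are almost surely bounded. □

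**Proof of Theorem 2:** Let $c_0=c_2/4$. By Lemma 2 it suffices to consider an admissible tree for $P$. Choose $s<\dim P$ such that $\theta=d-s<\alpha j/4$. Note that $\theta<1/16$.

Fix $K$ and $\ell>0$. Let $\Lambda$ be the set of $x\in\Lambda_K\cap B(0,K)$ such that $V(U_t(x))\le KP(U_t(x))^\alpha$ for all $t$. By Theorem A(b) and Proposition 2, $P(\Lambda)\to1$ as $K\to\infty$. Let $\mu$ be the restriction of $P$ to $\Lambda$. Below, $C$ denotes constants depending only on $d,s,K,\ell$.

For $k\ge0$, consider the cells $U$ with $2^{-k-1}<P(U)\le2^{-k}$ that contain a point $x\in\Lambda$ with $r_j(U,x)\ge\ell$. Let $\mathcal A_k$ consist of the maximal such cells. They are disjoint, so there are at most $2^{k+1}$ of them. Put
$$\sigma=2^{-\alpha k/2},\qquad A_U=U\cap B(\mathrm{c}(U),\sigma)\cap B(0,K).$$
For $U\in\mathcal A_k$ we have $V(U)\le K\sigma^2$. Lemma 6(a) and Markov's inequality give
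$$\mu(U\setminus A_U)\le K\sigma P(U).\tag{8}$$

The set $\overline U\cap B(0,K+1)$ contains a $j$-dimensional ball of radius $\ell$. It therefore contains at least $(\ell/2\sigma)^j$ points $z_i$ at mutual distances greater than $2\sigma$. The sets $(A_U+z_i)/2$ are disjoint, and by convexity they lie in $\overline U\cap B(0,K+1)$. Summing volumes gives
$$\sum_{U\in\mathcal A_k}\mathrm{vol}(A_U)\le C\sigma^j.\tag{9}$$

For a convex set $A\subseteq B(0,K)$ and $r\le1$, Steiner's formula gives $\mathrm{vol}(A+B(0,r))\le\mathrm{vol}(A)+Cr$. By Fubini's theorem and (3),
$$\mu(A)=\frac1{\mathrm{vol}(B(0,r))}\int_{A+B(0,r)}\mu(A\cap B(z,r))\,dz\le Cr^{-\theta}\big(\mathrm{vol}(A)+r\big).$$
Apply this to each $A_U$ with $r=4^{-k}$, and use (8) and (9). The result is
$$\sum_{U\in\mathcal A_k}\mu(U)\le K2^{-\alpha k/2}+C\,2^{2\theta k}\big(2^{-\alpha jk/2}+2^{-k}\big).$$
The right side is summable in $k$. Hence $\mu$-almost every $x$ lies in a member of $\mathcal A_k$ for only finitely many $k$.

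On the other hand, suppose $x\in\Lambda$ satisfies $P(U_t(x))\to0$ and $\inf_tr_j(U_t(x),x)\ge\ell$. Then $x$ lies in a member of $\mathcal A_k$ for infinitely many $k$. By Proposition 2, it follows that $\inf_tr_j(U_t(x),x)<\ell$ for $\mu$-almost every $x$. These radii are nonincreasing in $t$, so letting $\ell\to0$ and $K\to\infty$ completes the proof. □

## 7 The Two-means Rule

A two-means split leaves little mass near its boundary. This prevents the rapid thinning used in Section 5.

**Lemma 7** *Let $H$ be a two-means split of $U$ whose children have probabilities $p_1,p_2$ and centroids $z_1,z_2$. Put $\delta=\|z_1-z_2\|$. For $0<\tau\le1/16$,*
$$P\{x\in U:\mathrm{dist}(x,\partial H)\le\tau\delta\}\le64\tau\min(p_1,p_2).$$

**Proof:** Let $A$ be the part of this slab in the first child, and let $a=P(A)$. Since $z_1$ is at distance $\delta/2$ from $\partial H$, we have $a<p_1$.

Transfer $A$ to the second child. With the representatives $z_1,z_2$ held fixed, distortion rises by at most $2\tau\delta^2a$. Moving the two representatives to the new centroids then saves
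$$\frac{\|\int_A(x-z_1)dP\|^2}{p_1-a}\ge\frac{a^2\delta^2}{16p_1}\qquad\text{and}\qquad\frac{\|\int_A(x-z_2)dP\|^2}{p_2+a}\ge\frac{a^2\delta^2}{4(p_2+a)}.$$
By optimality neither saving exceeds $2\tau\delta^2a$. Thus $a\le32\tau p_1$ and $a\le16\tau p_2$. Treat the other half of the slab in the same way. □

**Proof of Theorem 3:** By Lemma 2 it suffices to consider a two-means tree. Choose $d-1<s<\dim P$, and then $\gamma>0$ with
$$(d-1)(\gamma+1/s)<1.\tag{10}$$
Write $\pi_t=P(U_t(x))$. Let $H_t$ be the split of $U_t(x)$, let $g_t$ be its gain, and let $\delta_t$ be the distance between the centroids of its children.

Apply Lemma 7 to each cell $U$ with $\tau=P(U)^\gamma/16$. The slab has probability at most
$$4\min(p_1,p_2)P(U)^\gamma\le\frac4{1-2^{-\gamma}}\big(P(U)^{1+\gamma}-p_1^{1+\gamma}-p_2^{1+\gamma}\big).$$
These bounds telescope to a finite sum over the tree. By the Borel–Cantelli lemma, almost every $x$ satisfies
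$$\mathrm{dist}(x,\partial H_t)\ge\delta_t\pi_t^\gamma/16\quad\text{for all large }t.\tag{11}$$

By Proposition 2 and Lemma 6(a), $\mathrm{c}(U_t(x))\to x$ in $P$-probability. The cells therefore generate the Borel sets up to null sets. By martingale convergence, $P(\Lambda_K|U_t(x))\to1$ for almost every $x\in\Lambda_K$. Since $g_t\le\delta_t^2/4$, inequalities (3) and (4) give, for such $x$ and large $t$,
$$\pi_t/4\le P\big(\Lambda_K\cap B(\mathrm{c}(U_t(x)),d\delta_t)\big)\le K(2d\delta_t)^s.\tag{12}$$

Almost every $x$ lies in some $\Lambda_K$ and on no splitting hyperplane. By (11) and (12), there is then a $b=b(x)\in(0,1)$ with $\mathrm{dist}(x,\partial H_t)>b\pi_t^{\gamma+1/s}$ for every $t$. As $\pi_t$ is decreasing,
$$B(x,b\pi_t^{\gamma+1/s})\subseteq U_t(x).$$

Suppose the diameter of $U_t(x)$ does not tend to zero. Then each $U_t(x)$ also contains a point at some fixed distance $\ell\le1$ from $x$. The convex hull of this point and the ball has volume at least a fixed multiple of $\pi_t^{(d-1)(\gamma+1/s)}$. By (10), for every integer $R\ge\|x\|+1$,
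$$\frac{\mathrm{vol}(U_t(x)\cap B(0,R))}{P(U_t(x))}\to\infty.$$
For each $R$ this ratio is a nonnegative martingale under $P$, so it diverges only on a null set. This proves (2).

Finally, let $d\ge2$ and let $P$ be uniform on $[0,1]^{d-1}\times\{0\}$. All centroids lie in $\{x_d=0\}$, so all bisectors are parallel to the last axis. Every cell then contains a line. □

## 8 The Axis-parallel Rule

We use the following theorem of Solomyak [16].

**Theorem C** *Let $b_0,b_1,\dots$ be independent fair signs. For almost every $\beta\in(1/2,1)$, the sum $\sum_kb_k\beta^k$ has a square-integrable density.*

**Proof of Theorem 4:** First let $d=3$, and identify $\mathbb{R}^2$ with $\mathbb{C}$. For $\lambda_0=2^{-1/2}\le\lambda\le4/5$, put
$$Z=\sum_{k\ge0}b_k(i\lambda)^k,\qquad Y=\sum_{k\ge0}b_k2^{-k-1}.$$
Then $|Z|\le5$, and $Y$ is uniform on $[-1,1]$. Let $P_{\lambda,\kappa}$ be the law of $(e^{i\pi/4}Z,\kappa Y)$.

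For an event $A$ of probability $p\in(0,1)$, let $\Gamma(A)=|EZ1_A|^2/(p(1-p))$. This is the contribution of the first two coordinates to the gain, and $\Gamma(Y\ge0)=1$.

*Claim.* There are $\lambda_1>\lambda_0$ and $\kappa_0>0$ such that, for $\lambda_0\le\lambda\le\lambda_1$ and $0<\kappa\le\kappa_0$, the unique best axis-parallel cut of $P_{\lambda,\kappa}$ is $Y=0$.

Consider first $\lambda=\lambda_0$. Then $Z$ is uniform on $[-2,2]\times[-\sqrt2,\sqrt2]$, and $\mathrm{Re}\,Z$ almost surely has the sign of $Y$. The projection $S$ of $Z$ on a unit vector is a sum of independent uniform variables on $[-u,u]$ and $[-v,v]$, with $u\ge v\ge0$. Here $u^2+v^2\le4$, with equality only for the real direction. Direct integration gives
$$(E|S|)^2=\Big(\frac u2+\frac{v^2}{6u}\Big)^2\le\frac{u^2+v^2}4.$$
By Theorem B(b), at $\lambda=\lambda_0$,
$$\Gamma(A)<1\quad\text{unless }A\text{ or }A^c\text{ equals }\{Y\ge0\}\text{ almost surely}.\tag{13}$$

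Cuts perpendicular to the first two axes have the form $\mathrm{Re}\,Z\pm\mathrm{Im}\,Z=t$. By (13) and Lemma 1, their values of $\Gamma$ are bounded away from one, uniformly in $t$ and in $\lambda$ near $\lambda_0$. The third coordinate adds at most $\kappa^2$ to the gain. So these cuts have gain less than one when $\kappa$ is small.

Cuts perpendicular to the third axis correspond to the events $A_p=\{Y\ge1-2p\}$. By symmetry assume $p<1/2$. The third coordinate contributes $\kappa^2p(1-p)$, which is largest at $p=1/2$. It is thus enough to show that
$$|EZ1_{A_p}|^2<p(1-p).\tag{14}$$

- For $p<1/26$, (14) follows from $|Z|\le5$.
- Let $p=1/2-t$ with $t$ small. On $\{0\le Y<2t\}$ the signs begin with $+$ followed by a long run of $-$. There $\mathrm{Re}\,Z$ is close to $1+\lambda^2/(1+\lambda^2)$, uniformly in $\lambda$, and so is at least one. The left side of (14) is then at most $1/4-t+25t^2$, which is less than $1/4-t^2$.
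- On the remaining compact range of $p$, (14) holds at $\lambda_0$ by (13), and near $\lambda_0$ by joint continuity.

This proves the claim.

Condition $P_{\lambda,\kappa_0}$ on the first $k$ signs. After a translation, a scaling by $\lambda^{-k}$, and a rotation of the first two coordinates through a multiple of $\pi/2$, the result is $P_{\lambda,\kappa}$ with $\kappa=\kappa_0(2\lambda)^{-k}\le\kappa_0$. By induction, every split reveals the next sign and is perpendicular to the third axis.

Now $\mathrm{Re}\,Z$ and $\lambda^{-1}\mathrm{Im}\,Z$ are independent copies of the sum in Theorem C, with $\beta=\lambda^2$. Fix $\lambda\in(\lambda_0,\lambda_1]$ for which that sum has a square-integrable density. The difference of two independent copies of $Z$ then has a bounded density.

If two independent samples from $P_{\lambda,\kappa_0}$ are within $\kappa_02^{-k}$ of each other, their first $k$ signs determine equal or adjacent dyadic intervals. This has probability at most $3\cdot2^{-k}$. Given those signs, the difference of their $Z$ components has density $O(\lambda^{-2k})$. The samples are therefore within $\kappa_02^{-k}$ with probability $O(8^{-k}\lambda^{-2k})$. By Theorem A(a),
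$$\dim P_{\lambda,\kappa_0}\ge2+\eta,\qquad\eta=\log_2(2\lambda^2)>0.$$

For $d>3$, take the product with the uniform distribution on $[0,1]^{d-3}$. The same estimate gives dimension at least $d-1+\eta$. Conditional distributions on cells remain products, and the gain of a cut depends only on the factor being cut. So the first two coordinates are never cut. □

## Appendix A: Proof of Lemma 2

It suffices to show that every subsequence has a further subsequence along which $r_j(T_n[x],x)\to0$ almost everywhere. Extend each $T_n$ to a complete infinite tree by applying the rule, under $P_n$, at every remaining node. By diagonalization, pass to a subsequence along which the halfspace at every node converges.

Suppose a limiting cell has positive probability. Its limiting split is admissible by Lemma 1. As $P$ is nonatomic, some axis-parallel split has positive gain, so both children have positive probability. By induction the limit is an admissible tree. For a two-means rule, Lemma 1 also carries optimality and the bisector property to the limit.

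Fix a depth $t$. By Lemma 1 there is an $\eta>0$ such that, for large $n$, every split of depth less than $t$ in the $n$th extended tree has $\Delta D_n\ge\eta$. If one of these splits were absent from $T_n$, then one of them would have been available at every step. The procedure would have run for all $k_n$ steps, reducing distortion by at least $\eta$ each time. This gives $k_n\eta\le\int\|x\|^2dP_n$, which is false for large $n$. So $T_n$ eventually contains all these splits.

Let $x$ lie on none of the limiting hyperplanes. For large $n$, its path in $T_n$ agrees with its limiting path down to depth $t$. Any limit of $j$-dimensional balls in $\overline{T_n[x]}\cap B(x,1)$ lies in the closed limiting halfspaces along this path. Their intersection is $\overline{U_t(x)}$, because $x$ is interior to each of them. Therefore
$$\limsup_nr_j(T_n[x],x)\le r_j(U_t(x),x).$$
Let $t\to\infty$. □

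## Appendix B: Proof of Lemma 5

Let $b=3^N$. Let $Z_1:[0,1]\to[0,1]$ be the piecewise linear function that runs from $0$ to $1$, back to $0$, and so on, in $3^{N-1}$ runs of equal duration. The number of runs is odd, so $Z_1(1)=1$. Each of the $b$ grid intervals of length $1/b$ is mapped linearly onto one of the three triadic intervals of length $1/3$, and the three are used equally often.

Obtain $Z_{k+1}$ from $Z_k$ by replacing each of its $b^k$ linear pieces by the affine copy of $Z_1$ having the same endpoints. The sequence converges uniformly to a continuous function $Z$. This function maps the $b$-adic intervals of length $b^{-k}$ into triadic intervals of length $3^{-k}$, using each equally often. Hence $Z$ preserves Lebesgue measure and is Hölder continuous with exponent $1/N$.

On each $b$-adic interval, $Z$ is an affine copy of itself. Given that $y$ lies in such an interval of length $b^{-k}$, the variable $Z(y)$ therefore has density at most $3^k$.

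Let $\Pi:[0,1]\to[0,1]^j$ be Peano's curve, or the identity if $j=1$. It preserves measure and is Hölder continuous with exponent $1/j$ [11]. Put $F=\kappa\,\Pi\circ Z$, with $\kappa>0$ small enough to make the Hölder constant at most one.

Given that $y$ lies in a $b$-adic interval of length $r=b^{-k}$, the vector $F(y)$ has density at most $\kappa^{-j}3^k=\kappa^{-j}r^{-1/N}$. The $y$ projection of a ball of radius $r$ is covered, within $[0,1]$, by three such intervals. The probability of the ball is thus at most
$$3r\cdot\kappa^{-j}r^{-1/N}(2r)^j.$$
Intermediate radii follow by monotonicity. □
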